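# Stochastic Steepest Descent for Linear Systems: Sub-linear Rates & the Price of Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Stochastic Steepest Descent* (SSD) method of Morshed, Ahmad and Noor-E-Alam contains both *Steepest Descent* (SD) and *Sketch & Project* (SP). For SD, and for SP with uniform sampling, the squared error decays like $\mathcal O(1/k)$. The constant is governed by the size $\chi$ of the dual solution and not by the smallest eigenvalue of the system. We ask whether SSD inherits this guarantee, and we show that it does not. If the sketched problems have a large condition number $\sigma$, the worst-case number of iterations for relative squared error $\varepsilon$ is $\chi\,\varepsilon^{-\Theta(\sqrt\sigma)}$. This holds for uniform sampling and for greedy sampling with any fixed sample size. With uniform sampling we prove the rate $k^{-2\sqrt\sigma/(1+\sigma)}$. We construct consistent systems on which SSD needs $\chi e^{\Omega(\sqrt\sigma)}$ iterations to halve the squared error, while a constant step size needs $\mathcal O(\chi)$. Finally, we show that the $\mathcal O(\chi/k)$ bound fails for every $\sigma>1$.

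## 1 Introduction

We study the best approximation problem

$$x^*=\arg\min_{x\in\mathbb R^n}\|x-x_0\|_G^2\quad\text{subject to}\quad Ax=b,\tag{1}$$

where $G\succ0$ and the system is consistent. Morshed, Ahmad and Noor-E-Alam (2020) introduced the SSD method for (1). At each iteration it selects a sketch of the system and performs an exact line search along the gradient of the sketched loss. The loss is defined through a matrix $B\succ0$, and the gradient through $G$. Taking $B=G$ gives the SP method of Gower and Richtárik (2015a). Taking a single full sketch gives SD.

The bounds of Morshed et al. on $\|x_k-x^*\|_G$ involve a smallest eigenvalue, as does their $\mathcal O(1/k)$ bound on the error of the Cesàro average. Such bounds say little about nearly singular systems. For both SD and SP there is a standard remedy, which replaces the smallest eigenvalue by the norm of the Lagrange multiplier of (1). This leads to our question.

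> *Does the method that unifies SD and SP share their eigenvalue-free $\mathcal O(1/k)$ rate? If not, what is its rate?*

There is good reason to expect a positive answer. From any point and for any sketch, the exact line search reduces both the sketched loss and the error at least as much as the usual constant step. The constant step has the $\mathcal O(1/k)$ rate.

Nevertheless, the answer is negative. The line search weights each sketch according to its current residual, and these weights can turn the error toward directions that converge more slowly. As a result, the condition number of the sketched problems appears in the exponent of the rate.

### 1.1 Notation

We write $M^\dagger$ and $\lambda^+_{\min}(M)$ for the pseudo-inverse and the smallest nonzero eigenvalue of $M$. Both $\|\cdot\|$ and $|\cdot|$ denote Euclidean norms. For $u\in\mathbb R^2$ we put $u^\perp=(-u_2,u_1)$, and we call $u_2/u_1\in\mathbb R\cup\{\infty\}$ the slope of $u\ne0$. The letters $c,C$ denote positive constants that may change from line to line.

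### 1.2 Outline

Section 2 reviews earlier work and lists our results. Sections 3 and 4 define the setting, the algorithm and a continuous model of it. The theorems are stated in Section 5 and compared with the classical cases in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2 Preliminaries & Our Contributions

**Sub-linear rates.** SP is a randomized block ascent method on the dual of (1) (Gower and Richtárik, 2015b). Its eigenvalue-free $\mathcal O(1/k)$ rate, like that of the constant step, follows from the theory of randomized coordinate descent (Nesterov, 2012; Lu and Xiao, 2015). Dereziński and Dong (2026) give an $\mathcal O(1/k)$ rate for the last-iterate residual of randomized Kaczmarz. In these results the step size does not adapt to the residual.

**Adaptive step sizes.** De Cezaro et al. (2008) study a cyclic Kaczmarz method with steepest descent steps. The work closest to ours is Jin, Lu and Zhang (2022). They prove convergence of stochastic gradient methods for linear ill-posed systems under a broad class of adaptive steps. When a Lagrange multiplier exists, they obtain a rate for a restricted class containing the constant steps, and they note the difficulty of the general case. Vaswani et al. (2021) show that a stochastic line search can be harmful on inconsistent problems. All our systems are consistent.

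**Matching pursuit.** For the pure greedy algorithm, DeVore and Temlyakov (1996) proved the rate $k^{-1/3}$ for the squared error. Klusowski and Siegel (2023) showed that the sharp exponent is about $0.365$. There the loss is caused by greedy selection. Here it is caused by the step size, and it occurs under uniform sampling.

**Sources of the techniques.** Our upper bound follows DeVore and Temlyakov in tracking a dual norm multiplied by a power of the error. Building an energy cascade out of logic gates is an idea of Tao (2016) from fluid dynamics. Our Lyapunov function resembles the one Cheskidov (2008) uses for the dyadic model. The two limit arguments are of standard type (Kurtz, 1970; Artstein and Vigodner, 1996), and we prove the versions we need.

### 2.1 Summary of Our Contributions

**Eigenvalue-free rate.** We prove a polynomial rate for the last iterate of SSD, for every relaxation parameter in $(0,2)$ and every greedy sample size (Theorem 8).

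**Matching lower bound.** We show that the exponent has the correct order in $\sigma$, and that Cesàro averaging does not improve it (Theorem 9).

**No safe range of $\sigma$.** We show that the $\mathcal O(\chi/k)$ bound fails as soon as $\sigma>1$ (Theorem 11).

| Method | Iterations for relative mean squared error $\varepsilon$ |
|---|---|
| SD | at most $\chi/\varepsilon$ |
| SP, or constant step | at most $(\chi+q)/\varepsilon$ |
| SSD (Theorem 8) | at most $(\chi+q\sigma)\,\varepsilon^{-(1+\sigma)/(2\sqrt\sigma)}$ |
| SSD, worst case for large $\sigma$ (Theorem 9) | at least $\chi\,\varepsilon^{-c\sqrt\sigma}$, with $\chi\gg q\sigma$ |

*Table 1: Uniform sampling from $q$ sketches, with $\omega=1$.*

## 3 Technical Tools

**Sketched losses.** Given sketches $S_1,\dots,S_q$, let

$$H_i=S_i(S_i^TAB^{-1}A^TS_i)^\dagger S_i^T,\qquad f_i(x)=\tfrac12\|Ax-b\|_{H_i}^2,$$

$$T_i=G^{-1/2}A^TH_iAG^{-1/2},\qquad \mathbf T=\sum_iT_i,\qquad r_k=G^{1/2}(x_k-x^*).$$

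Then $\|r_k\|=\|x_k-x^*\|_G$ and $2f_i(x_k)=r_k^TT_ir_k$.

**Assumptions.** We assume that every $T_i$ is nonzero and that $0\ne r_0\in\mathrm{Range}(\mathbf T)$. The range condition follows from the usual exactness assumption $\mathrm{Null}(\sum_iH_i)\subseteq\mathrm{Null}(A^T)$.

**Definition 1.** Let $\mu_2=\max_i\lambda_{\max}(T_i)$ and $\mu_1^+=\min_i\lambda_{\min}^+(T_i)$. Define

$$\sigma=\frac{\mu_2}{\mu_1^+},\qquad \chi=\frac{q\,\mu_2\,r_0^T\mathbf T^\dagger r_0}{\|r_0\|^2}.$$

The number $\chi$ is at most the condition number $\mu_2/\lambda^+_{\min}(\mathbf T/q)$, and it can be arbitrarily smaller.

**Block instances.** Our lower bounds use the simplest case with $B\neq G$. Let $G=I$, let $A$ have full row rank, and let the $S_i$ select the blocks $A_i$ of a partition of its rows. Let $B$ be $A^TA$ plus the orthogonal projector onto $\mathrm{Null}(A)$. Then $AB^{-1}A^T=I$, so

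$$f_i(x)=\tfrac12\|A_ix-b_i\|^2,\qquad T_i=A_i^TA_i.$$

If $x_0-x^*=A^T\lambda^*$, then $r_0^T\mathbf T^\dagger r_0=\|\lambda^*\|^2$.

## 4 Algorithms

### 4.1 Stochastic Steepest Descent (SSD)

For $0<\omega<2$ and a selected index $i$, the SSD update is

$$r_{k+1}=r_k-\omega\,\alpha_i(r_k)\,T_ir_k,\qquad \alpha_i(r)=\frac{r^TT_i^2r}{r^TT_i^3r}.\tag{2}$$

We set $\alpha_i(r)=1/\mu_2$ when $T_ir=0$. The choice $\omega=1$ is the exact line search on $f_i$.

### 4.2 Greedy Sketching

The rule $\mathcal G(\tau)$ draws a uniformly random $\tau$-subset of $\{1,\dots,q\}$ and selects an index in it with the largest $f_i(x_k)$ (De Loera et al., 2017; Morshed et al., 2020). Ties may be broken by any function of the samples drawn so far. The case $\tau=1$ is uniform sampling.

### 4.3 A Continuous Model

**Definition 2.** Fix $\sigma>1$ and a Euclidean space $\mathcal Z$. An *element* is a pair $(U,W)$ of linear maps on $\mathcal Z$, called its *channel* and its *gate*. Its *gain* and *force* are

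$$a(z)=\frac{|Uz|^2+|Wz|^2}{|Uz|^2/\sigma+|Wz|^2}\in[1,\sigma],\qquad a(z)\big(U^TU+\sigma^{-1}W^TW\big)z,$$

with $a(z)=1$ if $Uz=Wz=0$. A *network* is a finite collection of elements. Its force $F$ is the sum of their forces, and its *base form* is $\Lambda=\sum(U^TU+\sigma^{-1}W^TW)$.

Giving an element *weight* $g$ means multiplying $U$ and $W$ by $\sqrt g$. This multiplies its force by $g$. An element with $U=0$ is a *resistor*, and resistors produce any positive semi-definite linear force.

Each force is an odd function of $(Uz,Wz)$ that is homogeneous of degree one and smooth away from the origin. Hence $F$ is globally Lipschitz. Moreover,

$$F(z)=D(z)z\quad\text{with }D(z)\text{ symmetric and }\Lambda\preceq D(z)\preceq\sigma\Lambda.\tag{3}$$

The *flow* of the network is $\dot z=-F(z)$. Along it, $|z|$ is non-increasing.

**Definition 3.** Consider a network $F=(F_u,F_v)$ with visible variables $u$ and hidden variables $v$, whose base form is positive definite on the hidden subspace. A *response* to a fixed $u$ is a solution of $\dot v=-F_v(u,v)$ that is bounded on all of $\mathbb R$. The network *implements* a family of closed convex sets $\mathcal K(u)$ if, for each $u$, there is a linear map $L_u$ such that every response satisfies

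$$-F_u(u,v(t))-L_u\dot v(t)\in\mathcal K(u)\qquad\text{for all }t.$$

Implemented sets scale with the weight of the network. They add when networks with separate hidden variables are combined.

## 5 Convergence Theory

**Technical results.** The first lemma is classical. The next two show that SSD can follow the flow of any network, and that hidden variables can be eliminated. The fourth is the main construction.

**Lemma 4.** The step satisfies $1/\mu_2\le\alpha_i(r)\le1/\mu_1^+$ and $\alpha_i(r)\,r^TT_i^2r\le r^TT_ir$. Consequently,

$$\|r_{k+1}\|^2\le\|r_k\|^2-\omega(2-\omega)\,\alpha_i(r_k)\,r_k^TT_ir_k.$$

Also, $\|\alpha_i(r)T_ir\|$ is at most the norm of the projection of $r$ onto $\mathrm{Range}(T_i)$.

**Lemma 5.** Let $z(t)$ be the flow, from a unit vector $z_0$, of a network with $\Lambda\succ0$. Given $t_*,\iota>0$ and $\tau\ge1$, there is a $q$ with the following property. For every sufficiently small $h>0$ there is a block instance with $q$ sketches, on a space containing $\mathcal Z$, such that $\|r_0\|=1$, $\mu_2/\mu_1^+\le\sigma$ and

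$$\frac{\tau}{2h\,z_0^T\Lambda z_0}\le\chi\le\frac{3\tau\,z_0^T\Lambda^{-1}z_0}{h}.$$

For SSD with $\omega=1$ and rule $\mathcal G(\tau)$, with probability at least $0.99$ the $\mathcal Z$-component of $r_k$ is within $\iota$ of $z(kh)$ for all $k\le t_*/h$.

**Lemma 6.** Suppose $F$ implements $\mathcal K$. Let $F^\eta$ be the network in the variables $(u,\hat v)$ obtained by substituting $v=\hat v/\sqrt\eta$ in every channel and gate. Start its flow from $(u(0),0)$. Along some sequence $\eta\to0$, the visible components converge locally uniformly to a Lipschitz function with $\dot u\in\mathcal K(u)$ almost everywhere.

**Lemma 7.** There is an absolute constant $C\ge1$ such that, for all large $\sigma$ and $\rho=C/\sqrt\sigma$, some network with $u\in\mathbb R^2$ implements

$$\mathcal K(u)=\{\theta u^\perp+e:\ \theta\in\Theta(u),\ |e|\le\rho|u|\},\qquad \mathcal K(0)=\{0\}.$$

Here $\Theta(u)=[1,600]$ for slopes in $[0,2]$, $\Theta(u)=[0,600]$ for the other slopes in $[-1,3]$, and $\Theta(u)=\{0\}$ for all remaining slopes.

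Thus line searches can turn the error through a fixed angle while losing only a fraction $\mathcal O(\sigma^{-1/2})$ of it. The lower bound chains many such turns, each into a direction twice as slow as the previous one.

**Theorem 8.** Let $K=(1+\sigma)/(2\sqrt\sigma)$. SSD with $0<\omega<2$ and rule $\mathcal G(\tau)$ satisfies

$$\mathbb E\|x_k-x^*\|_G^2\le\left(1+\frac{\omega(2-\omega)(1+s)\,k}{\chi+Q\omega\sigma/(2-\omega)}\right)^{-1/(1+s)}\|x_0-x^*\|_G^2$$

for each of the two choices

$$\text{(a)}\ \ s=\frac{\sqrt\tau K-1}{2-\omega},\ \ Q=q;\qquad\qquad\text{(b)}\ \ s=\frac{2K}{2-\omega},\ \ Q=\binom q\tau.$$

**Theorem 9.** There are absolute constants $c>0$ and $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$, $\tau\ge1$ and $0<\varepsilon\le1/2$. For some $q$, there are block instances with $q$ sketches, $\mu_2/\mu_1^+\le\sigma$ and arbitrarily large $\chi$ on which SSD with $\omega=1$ and rule $\mathcal G(\tau)$ satisfies, with probability at least $0.99$,

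$$\|x_k-x^*\|^2\ge1.1\,\varepsilon\,\|x_0-x^*\|^2\qquad\text{for all }k\le\tau^{-1}\chi\,\varepsilon^{-c\sqrt\sigma}.$$

If $\varepsilon$ is small enough in terms of $\sigma$, the same holds for the Cesàro averages $\frac1k\sum_{l<k}x_l$.

**Remark 10.** Take $\omega=1$. By Theorem 8(b), $(\chi+\binom q\tau\sigma)\,\varepsilon^{-3\sqrt\sigma}$ iterations always suffice for relative mean squared error $\varepsilon$. In Theorem 9 we can make $\chi$ dominate $\binom q\tau\sigma$. So the optimal power of $1/\varepsilon$ lies between $c\sqrt\sigma$ and $3\sqrt\sigma$ for every fixed $\tau$. This is consistent with the linear convergence of SSD, because $\lambda_{\min}^+(\mathbf T)$ is extremely small in these instances.

**Theorem 11.** Let $\sigma>1$, $\tau\ge1$ and $R>0$. There are a block instance with $\mu_2/\mu_1^+\le\sigma$ and $\chi\ge q\sigma$, and an index $k\ge1$, such that SSD with $\omega=1$ and rule $\mathcal G(\tau)$ satisfies

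$$\mathbb E\|x_k-x^*\|^2\ge\frac{R\,\chi}{k}\,\|x_0-x^*\|^2.$$

## 6 Special Cases Discussion

In this section $\omega=1$. The upper bounds below are known, and we derive them for comparison.

**Steepest Descent.** Let $q=1$ and $m_j=r_k^TT_1^jr_k$, where $T_1^{-1}$ means $T_1^\dagger$. Since $1/\mu_2\le\alpha\le m_0/m_1$, one step changes $m_{-1}$ by $-2\alpha m_0+\alpha^2m_1\le-m_0/\mu_2$. Summing gives $\|r_k\|^2\le\chi\|r_0\|^2/k$ for every $\sigma$.

**Sketch & Project.** If $B=G$, each $T_i$ is an orthogonal projector and $\sigma=1$. For $\tau=1$, Theorem 8(a) gives

$$\mathbb E\|r_k\|^2\le\frac{\chi+q}{\chi+q+k}\,\|r_0\|^2.\tag{4}$$

For $\tau=q$, part (b) gives the DeVore–Temlyakov exponent $1/3$.

**Constant step.** The proof of Theorem 8 uses only the range of the steps and the descent inequality of Lemma 4. It therefore applies to the constant step $1/\mu_2$ with $\sigma$ replaced by $1$. For $\tau=1$ it gives (4) for every $B$.

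**Corollary 12.** For $\sigma\ge\sigma_0$ and uniform sampling, there are instances on which SSD needs at least $2^{c\sqrt\sigma}\chi$ iterations to halve the mean squared error. On the same instances, both the constant step $1/\mu_2$ and exact projection onto the blocks need at most $\lceil2\chi\rceil$.

*Proof.* Apply Theorem 9 with $\varepsilon=1/2$ and $\chi\ge q$, and use (4). For exact projections, note that the projector onto $\mathrm{Range}(T_i)$ dominates $T_i/\mu_2$, so $\chi$ does not increase. ∎

## 7 Conclusions

Exact line search and random sketching each preserve the eigenvalue-free $\mathcal O(1/k)$ rate. Their combination has worst-case rate $k^{-\Theta(1/\sqrt\sigma)}$.

These are worst-case results. The constant $c$ in our proof is very small, $\sigma_0$ is very large, and the number of sketches depends on $\varepsilon$. We have not determined whether the exponent $2\sqrt\sigma/(1+\sigma)$ for uniform sampling is exact. We have also not treated momentum.

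## Appendix

**Lemma 13.** Let $v$ be bounded and locally Lipschitz on $\mathbb R$.

1. If $\dot v=c(t)(b(t)-v)$ with $\inf c>0$, then $v(t)$ lies in the closed convex hull of the values of $b$.
2. If $\frac{d}{dt}|v|\le-c|v|+C$ wherever $v\ne0$, with constants $c,C>0$, then $|v|\le C/c$.

Both statements follow by variation of constants from an initial time tending to $-\infty$.

### A. Proofs

#### Proof of Lemma 4

The number $1/\alpha_i(r)$ is a weighted mean of nonzero eigenvalues of $T_i$. Cauchy–Schwarz gives $(r^TT_i^2r)^2\le(r^TT_ir)(r^TT_i^3r)$, which is the second inequality. Hence $d=\alpha_i(r)T_ir$ satisfies $\|d\|^2\le\langle d,r\rangle$, and both consequences follow. ∎

#### Proof of Lemma 5

*The blocks.* Let the elements be $(U_i,W_i)$ for $i\le M$, with forces $F_i$. For small $\nu>0$ define

$$R_iz=\sqrt\nu\,\big(\sqrt\sigma\,U_iz,\ W_iz/\sqrt\sigma\big)\in\mathcal Y_i,\qquad \Sigma_i=\mathrm{diag}(\sigma^{-1/2}I,\ I).$$

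On $\mathcal Z\oplus\mathcal Y$, where $\mathcal Y=\bigoplus_i\mathcal Y_i$, put

$$Q_i(z,y)=R_iz+(I-R_iR_i^T)^{1/2}y_i,\qquad A_i=\Sigma_iQ_i,\qquad T_i=A_i^TA_i.$$

Since $Q_iQ_i^T=I$, the nonzero eigenvalues of $T_i$ lie in $\{1/\sigma,1\}$.

For $M<i\le q$ take $Q_i(z,y)=y$ and $\Sigma_i=I$. A step with such an index sets $y=0$ and leaves $z$ unchanged. At a point $(z,0)$, a step with $i\le M$ has step size equal to the gain of element $i$, and it replaces $z$ by $z-\nu F_i(z)$.

*The trajectory.* Start at $r_0=(z_0,0)$, write $r_k=(z_k,y^k)$, and set $h=\tau\nu/q$. The constants below do not depend on $q$, $\nu$ or the tie-breaking rule.

Call a sample *busy* if it meets $\{1,\dots,M\}$. This has probability $\pi\le\tau M/q$, and we take $q$ so large that $\pi\le1/8$. Let $\ell_k$ be the number of consecutive busy samples immediately before step $k$. Then $\mathbb P(\ell_k\ge j)\le\pi^j$, and $\ell_k=0$ implies $y^k=0$.

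By Lemma 4, $|y^{k+1}|\le2|y^k|+C\sqrt\nu$. Therefore

$$|y^k|\le C\sqrt\nu\,2^{\ell_k},\qquad |z_{k+1}-z_k|\le C\nu\,2^{\ell_k}\,\mathbf 1\{\text{sample }k\text{ is busy}\}.$$

A sample contains a given $i\le M$ and no other index at most $M$ with probability $\tau/q+\mathcal O(q^{-2})$. If also $\ell_k=0$, then $z_{k+1}=z_k-\nu F_i(z_k)$. Two indices at most $M$ are sampled with probability $\mathcal O(q^{-2})$. It follows that

$$\mathbb E[z_{k+1}-z_k\mid\text{past}]=-hF(z_k)+b_k,\qquad \mathbb E|b_k|\le\frac{C\nu}{q^2},\qquad \mathbb E|z_{k+1}-z_k|^2\le\frac{C\nu^2}{q}.$$

Over $t_*/h$ steps, the total bias has mean at most $C/q$ and the martingale part has variance at most $C\nu$. Doob's and Gronwall's inequalities give

$$\mathbb E\max_{kh\le t_*}|z_k-z(kh)|\le C(1/q+\sqrt\nu).$$

Fix $q\ge M+2$ large. By Markov's inequality, for all small $\nu$ this maximum is at most $\iota/2$ with probability at least $0.99$.

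*The value of $\chi$.* From $|a+b|^2\ge|a|^2/2-|b|^2$ we get $\mathbf T\succeq\mathrm{diag}(\nu\Lambda/2,\,I)$. Also $r_0^T\mathbf Tr_0=\nu z_0^T\Lambda z_0$. Hence

$$\frac{\tau}{h\,z_0^T\Lambda z_0}\le q\,r_0^T\mathbf T^{-1}r_0\le\frac{2\tau\,z_0^T\Lambda^{-1}z_0}{h}.$$

*Full row rank.* Let $A$ stack the $A_i$, let $S_i$ select block $i$, and put $\lambda^*=A\mathbf T^{-1}r_0$. For small $\beta>0$, replace $A_i$ by

$$A_i^\beta=\Sigma_i\big[\sqrt{1-\beta^2}\,Q_i,\ \ \beta S_i^T\big].$$

The new matrix has full row rank, and the nonzero eigenvalues of each $T_i$ are unchanged. Take $b=0$, and let $x_0$ be $(A^\beta)^T\lambda^*$ normalized to unit length. This is a block instance. As $\beta\to0$, its initial error tends to $(r_0,0)$ and its $\chi$ tends to $q\,r_0^T\mathbf T^{-1}r_0$.

Each update is continuous in $(\beta,r)$, and there are finitely many index sequences of length at most $t_*/h$. So for small $\beta$, every selection made by the new instance is also a valid greedy selection for the old one, and the corresponding iterates differ by at most $\iota/2$. The trajectory estimate holds for every tie-breaking rule, so the lemma follows. ∎

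#### Proof of Lemma 6

The flow is $\dot u=-F_u(u,v)$, $\eta\dot v=-F_v(u,v)$, and $|u|\le|u(0)|$ along it. By (3), $\langle F_v,v\rangle\ge c|v|^2-C|u||v|$, so $v$ is bounded uniformly in $\eta$. The functions $u^\eta$ are therefore uniformly Lipschitz, and they converge along a sequence to some $u$.

Fix a point $t>0$ at which $u$ is differentiable. Put $L=L_{u(t)}$ and $\Gamma=-F_u+LF_v$. We claim that

$$\mathrm{dist}\big(\Gamma(u^\eta(s),v^\eta(s)),\ \mathcal K(u(t))\big)\to0\qquad\text{as }(s,\eta)\to(t,0).$$

Suppose this fails along $(s_n,\eta_n)$. By the Arzelà–Ascoli theorem, a subsequence of $v^{\eta_n}(s_n+\eta_n\,\cdot)$ converges locally uniformly on $\mathbb R$ to a response to $u(t)$. That response violates Definition 3 at time $0$, which proves the claim.

Now $\frac{d}{ds}(u^\eta-\eta Lv^\eta)=\Gamma$. Average this identity over $[t,t+t']$, let $\eta\to0$, and then let $t'\to0$. Since $\mathcal K(u(t))$ is closed and convex, it contains $\dot u(t)$. ∎

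#### Proof of Lemma 7

The only response to $u=0$ is zero, by (3). By homogeneity and oddness we may therefore assume $|u|=1$ and $u_1\ge0$. All estimates below hold at all times along an arbitrary response, and all constants are absolute.

*Step 1: inverters.* An *inverter* of strength $\gamma$ with input $w$ consists of a new hidden variable $v\in\mathbb R^2$, a resistor with force $\gamma v$, and an element of weight $\gamma/\sigma$ with channel $v-u$ and gate $w$. Its *output* $5v$ appears in the gate of exactly one further element, which has weight $\gamma/25$.

If $a$ and $a'$ are the gains of these two elements, then

$$\dot v=(\gamma/\sigma)\big[a(u-v)-(\sigma+a')v\big].$$

By Lemma 13, $v=\varphi u$, where $\varphi$ lies in the closed convex hull of the values of $a/(a+\sigma+a')$. In particular $0\le\varphi\le1/2$, so $1/2\le|v-u|\le1$.

If $|w|\ge1$ at all times, then $a\le2$. If $|w|\le1/(2\sqrt\sigma)$ at all times, then $a\ge\sigma/2$. Hence

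$$|w|\ge1\ \Rightarrow\ |5v|\le10/\sigma,\qquad\qquad |w|\le\frac1{2\sqrt\sigma}\ \Rightarrow\ |5v|\ge1.\tag{5}$$

*Step 2: switches.* Measure the distance between two lines through the origin by the sine of their angle, and put $\Delta=3000/\sqrt\sigma$. Let $\mathcal S$ be a nonempty set of lines. Choose a maximal $\Delta/(2\sqrt\sigma)$-separated subset of $\mathcal S$, with unit normals $n_1,\dots,n_R$. Then $R\le2\pi\sqrt\sigma/\Delta\le\sigma/400$.

A *switch* with scalar channel $y$, weight $g$ and set $\mathcal S$ consists of:

- inverters $v_1,\dots,v_R$ of strength $625g/\sigma$, with inputs $\langle n_l,u\rangle/\Delta$;
- an inverter $v$ of strength $25g$, with input $(5v_1,\dots,5v_R)$;
- a main element of weight $g$, with channel $y$ and gate $5v$.

These weights agree with Step 1. The inverters exert a total force on $u$ of norm at most $25g+1250gR/\sigma\le30g$.

Let $a$ be the gain of the main element. If the line of $u$ is in $\mathcal S$, then (5) gives $|5v_l|\ge1$ for some $l$, and so $|5v|\le10/\sigma$. Since

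$$(\sigma-a)|y|=\frac{(\sigma-1)|5v|^2|y|}{y^2/\sigma+|5v|^2}\le\tfrac12\sigma^{3/2}|5v|,$$

the switch is then *on*, by which we mean

$$|ay-\sigma y|\le5\sqrt\sigma.\tag{6}$$

If the line of $u$ is at distance at least $\Delta$ from $\mathcal S$, then the input of $v$ has norm at most $10\sqrt R/\sigma\le1/(2\sqrt\sigma)$. So $|5v|\ge1$, and the switch is *off*, by which we mean

$$a\le1+y^2.\tag{7}$$

*Step 3: a chain of switches.* Let $\delta=1/\lfloor\sqrt\sigma/C_0\rfloor$, $N=3/\delta$ and $\lambda=10^{-3}$. We take the constant $C_0\ge900$ and then $\sigma$ large enough for two properties. First, $\delta\le1/10$. Second, if two lines are at distance less than $\Delta$ and one has slope in $[-1,8]$, then their slopes differ by less than $\delta/10$.

Fix $\varsigma\in\{1/4,3/4\}$. For $1\le s\le N$ put $t_s=(s-2-\varsigma)\delta$ and $\mathcal I_s=[t_s,t_s+4]$. The $2N$ endpoints are distinct points of $\delta(\mathbb Z-\varsigma)$. Introduce hidden scalars $p_1,\dots,p_N$ and the following switches.

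| Channel | Weight | Slopes in $\mathcal S$ |
|---|---|---|
| $p_s-u_1$ | $1$ | in $\mathcal I_s$, at least $\delta/10$ from its endpoints |
| $p_s$ | $1$ | outside $\mathcal I_s$, at least $\delta/10$ from its endpoints, including $\infty$ |
| $y_0=\delta\sum_sp_s-u_2$ | $\lambda/\delta$ | $[0,2]$ |

Let $\xi$ be the slope of $u$. Put $b_s=\mathbf 1\{\xi\in\mathcal I_s\}$, $m=\sum_sb_s$ and $\zeta=m\delta u_1-u_2$, so that $|\zeta|\le4$.

The two channels containing only $p_s$ and $u_1$ are $y_s=p_s-b_su_1$ and $y_s'=y_s\pm u_1$. The switch on $y_s'$ is always off. The switch on $y_s$ is on unless $\xi$ is less than $\delta/10$ from an endpoint of $\mathcal I_s$. This happens for at most one $s$, which we call *exceptional*.

Let $a_0,a_s,a_s'$ be the corresponding gains, and let $I=(\lambda/\delta)a_0y_0$. Then

$$\dot y_s=-a_sy_s-a_s'y_s'-\delta I,\qquad y_0=\zeta+\delta\sum_{s\ge1}y_s.\tag{8}$$

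*Step 4: bounds on the channels.* If $y_s$ and $y_s'$ have opposite signs, then $|y_s'|\le1$. By (7), it follows that

$$-\mathrm{sgn}(y_s)\,a_s'y_s'\le2\qquad\text{for every }s.\tag{9}$$

Let $Y=\sup_t|y_0|$. For non-exceptional $s$, (6), (8) and (9) give

$$\tfrac{d}{dt}|y_s|\le-\sigma|y_s|+5\sqrt\sigma+2+\lambda\sigma Y,$$

so $|y_s|\le\lambda Y+6/\sqrt\sigma$. Together, these indices contribute at most $E=3\lambda Y+18/\sqrt\sigma$ in absolute value to $y_0$. In particular, $|y_0-\zeta|\le E$ when no index is exceptional.

If $s$ is exceptional, write $w=\delta y_s$ and $y_0=w+\zeta'$, where $|\zeta'-\zeta|\le E$. Then

$$\dot w=-a_sw-a_s'(w\pm\delta u_1)-\lambda\delta a_0(w+\zeta').$$

By Lemma 13, $w\in\mathrm{conv}\{\pm\delta u_1,\ -\zeta\pm E\}$. So with or without an exceptional index,

$$y_0\in\mathrm{conv}\{0,\ \zeta\pm\delta u_1\}+[-2E,2E].\tag{10}$$

Thus $Y\le|\zeta|+\delta+2E$, which gives $Y\le2|\zeta|+4\delta$.

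*Case A: $\xi\in[-\delta/10,\,2+\delta/10]$.* Here $u_1\ge1/3$ and $m=\lfloor\xi/\delta+2+\varsigma\rfloor$. Therefore $\delta\le m\delta-\xi\le3\delta$ and $\delta u_1\le\zeta\le3\delta$. It follows that $Y\le10\delta$, that $E\le\delta/20$, and that $|y_s|\le4$ for all $s$.

By (10), $y_0\ge-\delta/10$. If no index is exceptional, then $y_0\ge\delta/4$. Using (6) for the last line, we obtain

$$\begin{aligned}&-\lambda\sigma/10\le I\le10\lambda\sigma&&\text{always},\\&I\ge0&&\text{if no index is exceptional},\\&I\ge\lambda\sigma/5&&\text{if in addition }\xi\in[0,2].\end{aligned}\tag{11}$$

*Case B: all other $\xi$.* The switch on $y_0$ is off and $Y\le9$. So $a_0\le82$ and $|\delta I|\le1$. By (8) and (9), $\frac d{dt}|y_s|\le-|y_s|+3$, so $|y_s|\le3$ for all $s$.

*Step 5: the force on $u$.* In both cases (7) gives $|a_s'y_s'|\le130$. The main elements contribute $I$ to the second coordinate of $-F_u$. By (8), their contribution to the first coordinate is

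$$\sum_{b_s=1}a_sy_s+\sum_{b_s=0}a_s'y_s'=-\sum_sb_s\dot p_s-m\delta I+\mathcal O(N).$$

The inverters contribute $\mathcal O(N)$. Let $L_u$ map the hidden variables to $(-\sum_sb_sp_s,\,0)$. Since $N$ and $\sigma\delta$ are both $\mathcal O(\sqrt\sigma)$, the vector in Definition 3 equals

$$I\,(-m\delta,\ 1)+\mathcal O(N)=\begin{cases}(I/u_1)\,u^\perp+\mathcal O(\sqrt\sigma)&\text{in Case A},\\ \mathcal O(\sqrt\sigma)&\text{in Case B}.\end{cases}$$

Finally, combine the two chains with $\varsigma=1/4$ and $\varsigma=3/4$. At most one of them has an exceptional index, and neither does when $\xi$ is within $\delta/10$ of $0$ or $2$. By (11), the sum of their values of $I$ lies in $[0,20\lambda\sigma]$ throughout Case A. It is at least $\lambda\sigma/10$ when $\xi\in[0,2]$.

Giving the combined network weight $10/(\lambda\sigma)$ yields the stated sets. Its base form is positive definite on the hidden subspace, because every inverter has a resistor and every $p_s$ is a channel. ∎

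#### Proof of Theorem 8

Rescale so that $\mu_2=1$, and hence $\alpha_i\in[1,\sigma]$. Let $i_k$ be the selected index, and put

$$\bar\omega=\omega(2-\omega),\qquad w_k=r_k^TT_{i_k}r_k,\qquad e_k=\mathbb E\|r_k\|^2,\qquad d_k=\mathbb E[\alpha_{i_k}w_k].$$

We may assume $e_k>0$. Lemma 4 gives $e_{k+1}\le e_k-\bar\omega d_k$. From $\alpha^2+\sigma\le(1+\sigma)\alpha$ we get the Kantorovich inequality

$$\mathbb E[\alpha_{i_k}^2w_k]\ \mathbb E[w_k]\le K^2d_k^2.\tag{12}$$

In each case we will construct numbers $m_k$ with

$$Qm_0\le\Big(\chi+\frac{Q\omega\sigma}{2-\omega}\Big)e_0,\qquad d_k\ge\frac{e_k^2}{Qm_k},\qquad m_{k+1}\le m_k\Big(1+s\,\frac{\bar\omega d_k}{e_k}\Big).\tag{13}$$

These bounds imply the theorem. Indeed, $(1+sx)(1-x)^s\le1$ on $[0,1]$, so $m_ke_k^s\le m_0e_0^s$. Therefore

$$e_{k+1}^{-(1+s)}\ge e_k^{-(1+s)}\Big(1+(1+s)\frac{\bar\omega d_k}{e_k}\Big)\ge e_k^{-(1+s)}+\frac{(1+s)\bar\omega}{Qm_0e_0^s},$$

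and it remains to sum over $k$.

*(a)* Let $y_i^0=T_i^{1/2}\mathbf T^\dagger r_0$, so that $\sum_i\|y_i^0\|^2=\chi e_0/q$. At step $k$ put $g_i=T_i^{1/2}r_k$, and subtract $\omega\alpha_ig_i$ from the selected $y_i$. This preserves the identity $r_k=\sum_iT_i^{1/2}y_i^k$.

Let $p_i$ be the conditional probability of selecting $i$, and let $\psi_i=p_i\alpha_ig_i$. We use the inner product $\langle y,g\rangle=\mathbb E\sum_iy_i^Tg_i$ and its norm. Then $\langle y^k,g\rangle=e_k$ and $\langle\psi,g\rangle=d_k$.

Define $m_k=\|y^k\|^2+\frac{\omega\sigma}{2-\omega}e_k$. The quadratic term in the expansion of $\|y^{k+1}\|^2$ is at most $\omega^2\sigma d_k$. Hence

$$m_{k+1}\le m_k-2\omega\langle y^k,\psi\rangle.$$

The rule $\mathcal G(\tau)$ satisfies $p_i\le\tau/q$ and $\|g\|^2\le q\,\mathbb E[w_k]$. By (12), $\|g\|\|\psi\|\le\sqrt\tau Kd_k$. Moreover, $d_k\ge\|g\|^2/q\ge e_k^2/(qm_k)$.

The operator $g\otimes\psi+\psi\otimes g$ is bounded below by $\langle g,\psi\rangle-\|g\|\|\psi\|$. Evaluating its quadratic form at $y^k$ gives

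$$-2e_k\langle y^k,\psi\rangle\le m_k(\sqrt\tau K-1)\,d_k.$$

This proves (13).

*(b)* For a $\tau$-subset $\phi$, let $N_\phi(v)=\max_{i\in\phi}\|T_i^{1/2}v\|$. We maintain numbers $b_\phi^k\ge0$ such that

$$|r_k^Tv|\le\sum_\phi b^k_\phi N_\phi(v)\qquad\text{for all }v.$$

Start with $b_\phi^0=\binom{q-1}{\tau-1}^{-1}\sum_{i\in\phi}\|y_i^0\|$. By Cauchy–Schwarz, $Q\sum_\phi(b_\phi^0)^2\le\chi e_0$. When $\phi$ is sampled, add $\omega\alpha_\phi g_\phi$ to $b_\phi$, where $g_\phi=N_\phi(r_k)$ and $\alpha_\phi$ is the step size used. This preserves the displayed inequality.

Put $\psi_\phi=\alpha_\phi g_\phi/Q$ and $m_k=\|b^k\|^2+\frac{\omega\sigma}{2-\omega}e_k$, with norms defined as in (a). Taking $v=r_k$ gives $e_k\le\sqrt{m_k}\,\|g\|$. Also $d_k\ge\|g\|^2/Q$, and (12) gives $\|g\|\|\psi\|\le Kd_k$. Therefore

$$m_{k+1}\le m_k+2\omega\sqrt{m_k}\,\|\psi\|\le m_k(1+2\omega Kd_k/e_k).$$

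This proves (13). ∎

#### Proof of Theorem 9

*The cascade.* Take visible variables $u_0,\dots,u_J$. Stage $j$, for $0\le j<J$, acts on the pair $(u_j,u_{j+1})$ and has weight $2^{-j}$. It consists of a copy of the network of Lemma 7 and a resistor with force

$$\rho\,(u_j,u_{j+1})+2\rho\,(u_j-u_{j+1})(1,-1).$$

Start from $u(0)=(1,0,\dots,0)$, and let $u(t)$ be the limit given by Lemma 6. For almost every $t$, the velocity $\dot u$ is a sum over the stages of vectors

$$2^{-j}\big[\theta_j(-u_{j+1},u_j)+e_j\big],\qquad \theta_j\in\Theta(u_j,u_{j+1}),\quad|e_j|\le6\rho\,|(u_j,u_{j+1})|.$$

When a pair vanishes we set $\theta_j=1$.

*Positivity.* If $u_{j+1}<0<u_j$, stage $j$ contributes a non-negative amount to $\dot u_{j+1}$. This is because $\theta_j\ge0$ and $u_j-u_{j+1}\ge|(u_j,u_{j+1})|$. If $-u_{j+1}<u_j<0$, then $\theta_j=0$, and in the same way the stage contributes a non-negative amount to $\dot u_j$.

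In every other case with a negative entry, the norm of the pair is at most $\sqrt2$ times the norm of its negative part. So the negative part $u^-$ of $u$ satisfies $\frac d{dt}|u^-|^2\le C|u^-|^2$. Hence $u(t)\ge0$ for all $t$.

*A Lyapunov function.* Let $0<3\kappa\le\beta\le1$, $w_j=(1+\beta)^j$ and $u_{-1}=u_{J+1}=0$. Define

$$V=\sum_{j=0}^Jw_j\,(u_j^2+\kappa u_ju_{j+1}),\qquad P_j=2^{-j}w_ju_j^2,\qquad P=\sum_{j=0}^JP_j.$$

Consecutive weights $2^{-j}w_j$ have ratio in $[1/2,1]$. So the vectors $e_j$ contribute at least $-C_1\rho P$ to $\dot V$, where $C_1$ is absolute. The rotation in stage $j$ contributes at least

$$\theta_j2^{-j}w_j\big[2\beta u_ju_{j+1}+\kappa u_j^2-\kappa u_{j+1}^2-\kappa u_{j-1}u_{j+1}\big].$$

If $\theta_j\ne0$, then $u_j\ge u_{j+1}/3$, and the bracket is at least

$$\kappa u_j^2+\tfrac\beta3u_{j+1}^2-\kappa u_{j-1}u_{j+1}\ \ge\ \kappa u_j^2-\tfrac{\kappa^2}{\beta}u_{j-1}^2.$$

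If $\theta_j<1$, then $u_j\le u_{j+1}/2$, and so $P_j\le P_{j+1}/2$. Thus $\sum_{j<J}\theta_jP_j\ge P/2-P_J$, and

$$\dot V\ge\Big(\frac\kappa2-\frac{600\kappa^2}{\beta}-C_1\rho\Big)P-\kappa P_J.$$

Choose $\kappa=4C_1\rho$ and $\beta=2400\kappa$. Then $\beta=C_2/\sqrt\sigma$ with $C_2$ absolute, and $\beta\le1$ for large $\sigma$. We obtain $\dot V\ge-\kappa2^{-J}V$. Since $V(0)=1$ and $V\le(1+\kappa)w_J|u|^2$,

$$|u(t)|^2\ge e^{-\beta(J+1)}\qquad\text{for }0\le t\le2^J.$$

*Passing to SSD.* Take $J+1=\lfloor\log(1/\varepsilon)/(2\beta)\rfloor$. Then $|u(t)|^2\ge\sqrt\varepsilon\ge1.4\,\varepsilon$ on $[0,2^J]$.

Fix a small $\iota>0$, and then $\eta$ such that the visible part of the flow of $F^\eta$ stays within $\iota$ of $u$ on this interval. Let $z_0=(u(0),0)$. The resistors ensure that the base form of $F^\eta$ satisfies $\Lambda\succ0$ and $\Lambda\succeq\rho z_0z_0^T$. Hence $z_0^T\Lambda^{-1}z_0\le1/\rho\le\sqrt\sigma$.

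Apply Lemma 5 with $t_*=2^J$. With probability at least $0.99$, we have $\|r_k\|^2\ge1.1\,\varepsilon$ for all $k\le2^J/h$. Moreover,

$$\frac{2^J}{h}\ge\frac{\chi}{12\,\tau\sqrt\sigma}\ \varepsilon^{-(\log2)/(2\beta)}\ge\frac\chi\tau\,\varepsilon^{-c\sqrt\sigma},\qquad c=\frac{\log2}{4C_2}.$$

The last inequality holds as soon as $2^{c\sqrt\sigma}\ge12\sqrt\sigma$. As $h\to0$, $q$ stays fixed and $\chi\to\infty$.

*Cesàro averages.* Each $u(t)$ with $t\le2^J$ is non-negative, so its entries sum to at least $\varepsilon^{1/4}$. Any average of these vectors therefore has squared norm at least $\sqrt\varepsilon/(J+1)$. This exceeds $1.4\,\varepsilon$ when $\varepsilon$ is small in terms of $\sigma$, and the same approximation applies. ∎

#### Proof of Theorem 11

Constants may depend on $\sigma$. Those marked with a subscript $L$ may also depend on $L$.

*The network.* Take variables $z=(u_0,u_1,\dots,u_L)$, rates $\nu_j=2^{-j}$ for $j\ge1$, and a small rate $\nu_0>0$. Put $g_j=\sqrt{\nu_j}\,u_j$ and $g=(g_1,\dots,g_L)$.

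For each $\xi\in\{\pm1\}^L$ let $X=\sum_{j\ge1}\xi_jg_j-g_0$. Include an element of weight $2^{-L}$ with

$$Uz=\sqrt\sigma\,(g_j)_{\xi_j=1},\qquad Wz=\big((g_j)_{\xi_j=-1},\ X/\sqrt6\big).$$

Its gain is

$$a=1+\frac{\sigma-1}2\cdot\frac{|g|^2+\sum_j\xi_jg_j^2}{|g|^2+X^2/6}.$$

The base form is diagonal, with $\Lambda_{jj}\ge\nu_j/(6\sigma)$ and equality for $j=0$. Start from $u_0=0$ and $u_j=\sqrt{\nu_j}$. Then $|z(0)|\le1$ and $z(0)^T\Lambda^{-1}z(0)\le6\sigma L$.

In the variables $y_j=u_j/\sqrt{\nu_j}$ we have $g_j=\nu_jy_j$, and the flow is

$$\dot y_j=-\mathbb E_\xi\Big[a\Big(\sigma^{\xi_j}g_j+\frac{\xi_jX}{6\sigma}\Big)\Big]\quad(j\ge1),\qquad \dot y_0=\frac{\mathbb E_\xi[aX]}{6\sigma}.\tag{14}$$

*System (14) with $\nu_0=0$.* Let $\varphi(X)=X/(|g|^2+X^2/6)$. With $x=X^2/(6|g|^2)$,

$$|g|^2\varphi'(X)=\frac{1-x}{(1+x)^2}\in[1-3x,\ 1].$$

Also $\mathbb E[\xi_j\varphi(X)]=g_j\,\mathbb E\varphi'(X^{(j)})$, where $X^{(j)}$ is $X$ with $\xi_j$ replaced by a uniform variable on $[-1,1]$. Since $\mathbb E(X^{(j)})^2\le|g|^2$, we get $\mathbb E[\xi_j\varphi(X)]=\beta_jg_j/|g|^2$ with $\beta_j\in[1/2,1]$. The symmetry $\xi\mapsto-\xi$ now gives

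$$\mathbb E[\xi_jaX]=\Big(1+\frac{\sigma-1}2\beta_j\Big)g_j,\qquad \mathbb E[aX]=\frac{\sigma-1}{2}\sum_j\frac{\beta_jg_j^3}{|g|^2}.$$

Thus $\dot y_j=-c_j(t)\nu_jy_j$ with $1/2\le c_j\le2\sigma^2$. In particular every $g_j$ stays positive, and $y_0$ increases.

For $1\le t\le2^L$, some $j$ has $\nu_jt\in[1/2,1]$, and for this $j$ we have $g_j\ge c/t$. On the other hand, $|g|\le\sum_j\nu_je^{-\nu_jt/2}\le4/t$. So $\dot y_0\ge c/t$ on this interval, and $y_0(t)\ge cL$ for all $t\ge2^L$.

*Small $\nu_0>0$.* Let $v=(u_1,\dots,u_L)$ and $t_1=\nu_0^{-1/4}$. By (3) and (14),

$$\tfrac d{dt}|v|\le-c_L|v|+C|g_0|,\qquad|\dot y_0|\le|v|+|g_0|.$$

Since $|g_0|\le\sqrt{\nu_0}$, we get $|\dot y_0|\le e^{-c_Lt}+C_L\sqrt{\nu_0}$. On bounded time intervals the solution of (14) depends continuously on $\nu_0$. It follows that $y_0(t_1)\ge cL$ for small $\nu_0$, and that $|y_0|\le C_L$ on $[0,t_1]$.

The last bound gives $|g_0|\le C_L\nu_0$ on $[0,t_1]$, and so $|v(t_1)|\le C_L\nu_0$. Hence $|z(t_1)|=(1+o(1))\,u_0(t_1)$ as $\nu_0\to0$.

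By (3), $\dot u_0^2\le\sigma\Lambda_{00}\langle F(z),z\rangle=-\frac{\nu_0}{12}\frac d{dt}|z|^2$. With $t_*=1/\nu_0$, Cauchy–Schwarz gives $|u_0(t_*)-u_0(t_1)|\le|z(t_1)|/\sqrt{12}$. So for small $\nu_0$ we have $u_0(t_*)\ge u_0(t_1)/2\ge c\sqrt{\nu_0}\,L$, and

$$\frac{t_*\,|z(t_*)|^2}{z(0)^T\Lambda^{-1}z(0)}\ge cL.$$

Normalize $z(0)$ and apply Lemma 5 with small $\iota$ and $h$. At $k=\lfloor t_*/h\rfloor$ we obtain $k\,\mathbb E\|r_k\|^2\ge cL\chi/\tau$, and $\chi\ge q\sigma$ when $h$ is small. Taking $L\ge R\tau/c$ completes the proof. ∎
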